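\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf\noindent Exactly Optimal Sequential Tests of Multiple Hypotheses\\ when the Control Selects a Channel}

\vspace*{10mm}
\small

An experimenter has $m$ channels and chooses, before every observation, which one to sample. It has to be decided whether some channel carries a signal and, if so, which one. We minimize the average sample number under the no-signal hypothesis, subject to bounds on the error probabilities. Our test applies a sequential probability ratio test to every channel and, if several channels survive, keeps sampling the {\em least} suspicious of them until one is left. For lattice log-likelihood ratios this test is exactly optimal, for every $m$, under a mild condition on the thresholds which cannot be improved. For symmetric Bernoulli observations we obtain an explicit formula for the minimum at all small error levels outside some thin strips. For arbitrary distributions and nominal levels $\alpha,\beta$, the test is within $O(\alpha^2\beta)$ observations of the optimum. For normal observations the excess is positive and is $O(\alpha^3\beta^2/m)$. The optimality theorem also covers unequal channels and several signals.

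\smallskip\noindent{\sl Keywords:} sequential analysis, multiple hypotheses, control variable, exact optimality, sequential probability ratio test, Gittins index, ladder epoch

\smallskip\noindent{\sl AMS Subject Classification:} 62L10, 62L05, 62L15, 60G40, 93E20

\normalsize

\section{INTRODUCTION. SETTING OF THE PROBLEM}\label{s1}

Consider a sequential experiment in which the control variable takes the values $1,\dots,m$ and names the channel to be observed next. An observation from channel $j$ has density $g_j$ if that channel carries a signal, and density $f_j$ otherwise. In the {\em basic case} there is at most one signal, so there are $m+1$ hypotheses. When signals are rare, the natural measure of cost is the average sample number in the absence of any signal.

Novikov \cite{Nov} minimizes the average sample number under one hypothesis in a general controlled experiment. He describes the optimal procedures through a Bellman equation, which here is an equation in $m$ likelihood ratios. For $m=1$ its solution is the sequential probability ratio test (SPRT) \cite{WW}. The aim of this article is to find out whether an equally explicit test remains {\em exactly} optimal when there are many hypotheses and the control has a real choice.

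Most of what is known is asymptotic. Chernoff \cite{Che} obtained first-order optimal controlled tests. Keener \cite{Kee} and Lalley and Lorden \cite{LL} reduced the excess to a bounded number of observations, under additional conditions. Without control, Lorden \cite{Lor} reduced it to $o(1)$. For the multichannel model, first-order optimal tests are given in \cite{CZ} and \cite{XF}, the latter using separate SPRTs. These works take account of the sample number under all the hypotheses, which we do not.

The exact results we know of concern other criteria. With exactly one signal and the cost counted under the signal hypotheses, the rule usually studied samples the {\em most} likely channel; see \cite{Zig}, \cite{ERZ} and the recent preprint \cite{FTL}. In \cite{CZS} an index rule orders the channels optimally when each test must be finished before the next one begins. That it can pay to avoid the most likely channel was seen in \cite{Cas} for a fixed horizon and in \cite{CZ} asymptotically.

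Our starting point is that, under the criterion of \cite{Nov}, the Lagrange function is a sum of costs of independent channels, although the hypotheses exclude one another. This makes the methods of bandit theory available. Theorem \ref{t1} below is a version of Whittle's bound \cite{Whi}, \cite{BS}, in the form given in \cite{CCHS}. The evaluation of our test uses the prevailing charge argument of \cite{Web} and \cite{DTW}, extended to matroids in \cite{GJSS}. To give optimality, these methods require Whittle's condition: the best rule for discarding a channel must not depend on the other channels. In testing problems this condition is false in general. We bound the effect of its failure, show when the effect vanishes, and show that it can destroy optimality.

We now fix the model. For each $j$, let $f_j$ and $g_j$ be positive densities of two different distributions. Let $\mathscr S$ be the family of possible sets of signal channels. We assume that $\mathscr S$ consists of the independent sets of a matroid on $\{1,\dots,m\}$ and contains all one-point sets. The main example is $\mathscr S=\{S:|S|\le\ell\}$, and $\ell=1$ is the basic case. A {\em circuit} is a minimal set not belonging to $\mathscr S$.

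The $n$th visit to channel $j$ returns $Y_{jn}$. Under the hypothesis $H_S$, $S\in\mathscr S$, all the $Y_{jn}$ are independent, with density $g_j$ for $j\in S$ and $f_j$ for $j\notin S$. We write $P_S$ for this distribution, and $P$, $E$ for $P_\emptyset$, $E_\emptyset$. The likelihood ratio of channel $j$ is
$$
Z^j_0=1,\qquad Z_n^j=\prod_{i=1}^n\frac{g_j(Y_{ji})}{f_j(Y_{ji})}.
$$

A procedure $\delta$ consists of a control policy, a stopping rule and a decision rule, all of which may be randomized. It takes $\tau_j\ge0$ observations from channel $j$, and $\tau=\sum_j\tau_j$ in total. If $\tau<\infty$, it accepts a hypothesis $H_D$, $D\in\mathscr S$. Put
$$
N(\delta)=E\tau,\qquad \alpha_j(\delta)=P(\tau<\infty,\ j\in D),\qquad \beta_j(\delta)=P_{\{j\}}(\tau<\infty,\ j\notin D).
$$
We consider three problems, the first two being those of \cite{Nov}.
\begin{description}
\item[Problem I.] Minimize $N(\delta)$ under upper bounds on the individual error probabilities $P_S(\tau<\infty,\ D=S')$, $S\ne S'$.
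\item[Problem II.] Minimize $N(\delta)$ under upper bounds on the gross error probabilities $P_S(\tau<\infty,\ D\neq S)$.
\item[Problem III.] Minimize $N(\delta)$ under upper bounds on $\alpha_j(\delta)$ and $\beta_j(\delta)$, $j=1,\dots,m$.
\end{description}
As in the Wald--Wolfowitz theorem, we call a procedure {\em optimal} in one of these problems if it solves it with the bounds equal to its own error probabilities.

In Section \ref{s2}, the Lagrange function is bounded from below in terms of single channels. Section \ref{s3} studies one channel. In Section \ref{s4}, we define the test and compare it with the lower bound. Section \ref{s5} contains the main result, Theorem \ref{t3}, and its converse. Bernoulli and normal observations are treated in Section \ref{s6}.

\section{REDUCTION TO PROBLEMS WITH ONE CHANNEL}\label{s2}

\subsection{The Lagrange Function}

For positive multipliers $\gamma_j,\lambda_j$ let
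$$
L(\delta)=N(\delta)+\sum_{j=1}^m\bigl(\gamma_j\alpha_j(\delta)+\lambda_j\beta_j(\delta)\bigr).
$$
Whatever the control policy, the likelihood ratio of $H_{\{j\}}$ to $H_\emptyset$ is the current likelihood ratio of channel $j$. Hence, if $N(\delta)<\infty$,
\begin{equation}\label{lag}
L(\delta)=\sum_{j=1}^mE\bigl[\tau_j+\gamma_jI_{\{j\in D\}}+\lambda_jZ^j_{\tau_j}I_{\{j\notin D\}}\bigr].
\end{equation}

We omit $j$ when only one channel is involved. Under $P$, the sequence $Z_n$ is a martingale tending to $0$, we have $E\sqrt{Z_1}<1$, and
\begin{equation}\label{tails}
P(\sup_nZ_n\ge x)\le 1/x,\qquad P(Z_n\ge x)\le x^{-1/2}\bigl(E\sqrt{Z_1}\bigr)^n .
\end{equation}
By the second inequality, the first passage time below any positive level is integrable, and $E\min\{n:zZ_n\le1\}\le C(1+\log^+z)$. The letter $C$ denotes constants which may change from line to line.

For $z,s>0$ let
$$
v(z,s)=\inf_\sigma E\bigl[\sigma+\min\{\lambda zZ_\sigma,s\}\bigr],
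$$
the infimum being over integrable stopping times $\sigma\geq 0$. This function is concave, non-decreasing and Lipschitz in $(z,s)$. It satisfies the Bellman equation (see \cite{Shi})
\begin{equation}\label{bell}
v(z,s)=\min\{\lambda z,\ s,\ 1+Ev(zZ_1,s)\}.
\end{equation}
Stopping at once, or at the first passage below $1$, gives
\begin{equation}\label{growth}
v(z,\infty):=\lim_{s\to\infty}v(z,s)\le\min\{\lambda z,\ C(1+\log^+z)\}.
\end{equation}

\subsection{A Lower Bound}

The right derivative of $t\mapsto v(z,\gamma+t)$ is at most $1$ and decreases to $0$. It is therefore the tail function of a random variable $V(z)\ge0$, and
\begin{equation}\label{V}
v(z,\gamma+t)=v(z,\gamma)+E\min\{V(z),t\},\qquad 0\le t\le\infty .
\end{equation}
We take $V_1(z_1),\dots,V_m(z_m)$ to be independent. For $x\in[0,\infty)^m$ let
$$
h(x)=\min_{D\in\mathscr S}\sum_{j\notin D}x_j .
$$
Separating the sets $D$ which contain $j$ from the others, we get
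\begin{equation}\label{split}
h(x)=h_j+\min\{x_j,\Gamma_j\},
\end{equation}
where
$$
h_j=\min_{D\not\ni j}\ \sum_{i\notin D,\ i\ne j}x_i,\qquad \Gamma_j=\min_{D\ni j}\sum_{i\notin D}x_i-h_j
$$
do not depend on $x_j$. Since $\mathscr S$ is closed under taking subsets, $\Gamma_j\ge0$. Moreover,
\begin{equation}\label{zero}
\Gamma_j=0\quad\mbox{if}\quad\{i\neq j:x_i>0\}\cup\{j\}\in\mathscr S.
\end{equation}

\begin{theorem}\label{t1}
For every procedure $\delta$,
$$
L(\delta)\ge\sum_{j=1}^mv_j(1,\gamma_j)+Eh\bigl(V_1(1),\dots,V_m(1)\bigr).
$$
\end{theorem}

\begin{proof}
We may assume $N(\delta)<\infty$. Put
$$
\Phi(z)=\sum_jv_j(z_j,\gamma_j)+Eh\bigl(V_1(z_1),\dots,V_m(z_m)\bigr).
$$
By (\ref{V}) and (\ref{growth}), for every $D\in\mathscr S$,
\begin{equation}\label{obst}
\Phi(z)\le\sum_{j\in D}\gamma_j+\sum_{j\notin D}v_j(z_j,\infty)\le\sum_{j\in D}\gamma_j+\sum_{j\notin D}\lambda_jz_j .
\end{equation}
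By (\ref{V}) and (\ref{split}), $\Phi(z)$ equals $Ev_j(z_j,\gamma_j+\Gamma_j)$ plus a term free of $z_j$, and the distribution of $\Gamma_j$ does not depend on $z_j$. So (\ref{bell}) shows that one observation from any channel lowers the mean of $\Phi$ by at most $1$. If $\mathbf Z_n$ is the vector of likelihood ratios after $n$ observations of $\delta$, it follows that
$$
\Phi(1,\dots,1)\le E\tau+E[\Phi(\mathbf Z_\tau);\tau\le n]+E[\Phi(\mathbf Z_n);\tau>n].
$$
The first two terms add up to at most $L(\delta)$, by (\ref{lag}) and (\ref{obst}). Taking $D=\emptyset$ in (\ref{obst}) and using (\ref{growth}), we get $\Phi(\mathbf Z_n)\le C\sum_j(1+\log\sup_iZ_i^j)$. This bound is integrable by (\ref{tails}), so the last term tends to $0$.
\end{proof}

\section{OPTIMAL STOPPING IN ONE CHANNEL}\label{s3}

Fix thresholds $0<A<1\le B$. The SPRT observes the channel while $A<Z_n<B$; for $B=1$ it takes no observations. We say that the channel is {\em discarded} when its likelihood ratio falls to $A$ or below. We shall use the ladder epoch
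$$
\omega=\min\{n\ge1:Z_n<1\},\qquad \nu=E\omega<\infty .
$$

\subsection{Choice of the Multipliers}

The following lemma adapts a classical step in the proof of the Wald--Wolfowitz theorem (cf. \cite{BW}) to a cost counted under one hypothesis.

\begin{lemma}\label{l1}
There is a unique pair $\lambda,\gamma>0$ such that
\begin{equation}\label{sprt}
v(z,\gamma)=\begin{cases}\lambda z,&z\le A,\\ 1+Ev(zZ_1,\gamma),&A\le z\le B,\\ \gamma,&z\ge B.\end{cases}
\end{equation}
For fixed $A$, every sufficiently large $\gamma$ corresponds to some $B$, and $B\to\infty$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
First let $\lambda=1$, $\gamma>1$ and $c(x)=1+Ev(xZ_1,\gamma)$. This function is concave and non-decreasing, with $c(0+)=1$ and, by (\ref{bell}), $c(\infty)=1+\gamma$. Thus $c(x)-x$ and $c(x)-\gamma$ have unique zeros $x_0$ and $x_1$. Both functions change sign there, so the zeros are continuous in $\gamma$.

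From $1\le c(x)\le\nu+xEZ_\omega$ we get $1\le x_0\le\nu/(1-EZ_\omega)$. From $1+E\min\{xZ_1,1\}\le c(x)\le1+x$ we get $x_1\to0$ as $\gamma\downarrow1$, and $x_1\to\infty$ as $\gamma\to\infty$. Hence $x_1/x_0=B/A$ for some $\gamma$. For this $\gamma$ we have $x_0=c(x_0)<\gamma=c(x_1)<x_1$, and (\ref{bell}) gives (\ref{sprt}) with thresholds $x_0,x_1$. It remains to rescale by $\lambda=x_0/A$. The last assertion follows by taking $B=Ax_1/x_0$.

For uniqueness, let $\sigma(z)=\min\{n\ge1:zZ_n\notin(A,B)\}$ and $U_z=\{zZ_{\sigma(z)}\ge B\}$. We have $EZ_{\sigma(z)}=1$, because $\sigma(z)$ is also finite under the signal distribution. Optional stopping in (\ref{sprt}) then gives
\begin{equation}\label{lin}
\begin{aligned}
\lambda AE[Z_{\sigma(A)};U_A]-\gamma P(U_A)&=E\sigma(A),\\
-\lambda BE[Z_{\sigma(B)};U_B^c]+\gamma P(U_B^c)&=E\sigma(B).
\end{aligned}
\end{equation}
The determinant of this system is at least $(B-A)P(U_A)P(U_B^c)>0$.
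\end{proof}

From now on the multipliers are those of Lemma \ref{l1}. They can be computed from (\ref{lin}).

\subsection{The Index}

A {\em run} from a value $z\ge B$ consists in observing the channel until its likelihood ratio leaves $(A,z]$. Its length is distributed as $\eta=\min\{n\ge1:zZ_n\notin(A,z]\}$. Define the {\em index}
\begin{equation}\label{index}
G(z)=\frac{E\eta+\lambda zE[Z_\eta;\,zZ_\eta\le A]}{P(zZ_\eta\le A)}-\gamma,\qquad z\ge B,
\end{equation}
and put $G(z)=0$ for $z<B$. Let also
$$
T_z=\min\{n\ge0:zZ_n\le A\},\qquad M=\max_{n<T_1}Z_n,\qquad W=G(M).
$$

Suppose that the SPRT is followed by some runs, the decision to start each run being based on the data observed so far, possibly in other channels as well. A discarded channel gets no more runs. Charge the channel $1$ per observation, and in addition $\lambda$ times its final likelihood ratio if it is discarded, or $\gamma$ if it is not. Then
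\begin{equation}\label{fair}
E(\mbox{charge})=v(1,\gamma)+E[W;\ \mbox{the channel is discarded}].
\end{equation}
Indeed, the SPRT alone has mean charge $v(1,\gamma)$ by (\ref{sprt}), and $W=0$ if it discards the channel. By (\ref{index}), a run from $z$ adds, on average, $G(z)$ times the probability that this run discards the channel. Every run starts at a running maximum, so $z=M$ for the run which discards. We may sum over the runs because $ET_1<\infty$.

We next consider the stopping problem in which the lower threshold is frozen at $A$:
$$
w(z,s)=\inf_{\sigma\le T_z}E\bigl[\sigma+sI_{\{\sigma<T_z\}}+\lambda zZ_\sigma I_{\{\sigma=T_z\}}\bigr].
$$
Clearly $w\ge v$, and $w(z,\gamma)=v(z,\gamma)$ by (\ref{sprt}).

\begin{lemma}\label{l2}
The index is non-decreasing, $G(B)=0$, and $G(z)\to\infty$ as $z\to\infty$. For every $t\ge0$,
\begin{equation}\label{W}
w(1,\gamma+t)=v(1,\gamma)+E\min\{W,t\}.
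\end{equation}
\end{lemma}

\begin{proof}
We first show that $w(\cdot,s)$ is non-decreasing for $s\ge\gamma$. Let $y<z$. Given a rule $\sigma\le T_z$ for the initial value $z$, use $\min\{\sigma,T_y\}$ for the initial value $y$. On $\{\sigma<T_y\}$ the two costs coincide. On $\{T_y\le\sigma\}$, the conditional remaining cost of the first rule at time $T_y$ is at least
$$
v(zZ_{T_y},s)\ge v(yZ_{T_y},\gamma)=\lambda yZ_{T_y},
$$
which is the remaining cost of the second rule.

For $z>A$ the Bellman equation reads $w(z,s)=s+\min\{0,J(z,s)\}$, where
$$
J(z,s)=1+Ew(zZ_1,s)-s=\inf_{1\le\sigma\le T_z}E\bigl[\sigma+(\lambda zZ_\sigma-s)I_{\{\sigma=T_z\}}\bigr].
$$
As a function of $s$, $J$ is continuous, non-increasing and tends to $-\infty$. For $s\ge\gamma$ it is non-decreasing in $z$, and $J(B,\gamma)=0$ by (\ref{sprt}). So for $z\ge B$ there is an $s\ge\gamma$ with $J(z,s)=0$.

For any such $s$ we have $w(y,s)=1+Ew(yZ_1,s)$ on $(A,z]$, and $w(y,s)=s$ on $[z,\infty)$. Optional stopping at the end of a run from $z$ gives $s=\gamma+G(z)$. Hence $\gamma+G(z)$ is the only zero of $J(z,\cdot)$ in $[\gamma,\infty)$. This shows that $G(B)=0$ and that $G$ is non-decreasing. As $z\to\infty$, we have $\eta\to\infty$ on the event $\{\sup_nZ_n\le1\}$, which has positive probability. Therefore $G(z)\ge E\eta-\gamma\to\infty$.

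Finally, let $t>0$, and stop at $T_1$ or as soon as $G(Z_n)\ge t$. Before $T_1$, this rule continues only where $J(\cdot,\gamma+t)\le0$ and stops only where $J(\cdot,\gamma+t)\ge0$. So it attains $w(1,\gamma+t)$. It consists of the SPRT followed by runs, and it discards the channel exactly when $W<t$. By (\ref{fair}), its cost is $v(1,\gamma)+E[W;W<t]+tP(W\ge t)$.
\end{proof}

\subsection{The Cost of Freezing the Lower Threshold}

The next lemma is the main step. Put
\begin{gather*}
\varepsilon=P(\sup_nZ_n>B/A)\le A/B,\qquad A'=A/(1-\varepsilon),\\
\pi=P(Z_n<A'\mbox{ for some }n<T_1),\qquad\kappa=E\min\{n:Z_n\le1-\varepsilon\}.
\end{gather*}

\begin{lemma}\label{l3}
For every $s\ge\gamma$,
$$0\le w(1,s)-v(1,s)\le\pi\varepsilon\kappa.$$
\end{lemma}

\begin{proof}
We use the duality identity for random walks:
\begin{equation}\label{dual}
E\sum_{0\le n<\omega}I_{\{Z_n\le x\}}=\nu P(\sup_nZ_n\le x).
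\end{equation}
To check it, reverse the first $n$ steps, which gives $P(\omega>n,Z_n\le x)=P(\max_{i\le n}Z_i=Z_n\le x)$. Multiplied by $P(Z_i<1\mbox{ for all }i\ge1)$, this is the probability that the overall maximum is at most $x$ and is attained for the last time at $n$. Now sum over $n$, and find the constant by letting $x\to\infty$.

Let $\xi(y)=v(y,\gamma)-Ev(yZ_1,\gamma)$. By concavity $\xi\ge0$, and by (\ref{sprt}) $\xi=1$ on $[A,B]$. Since $Z_n\ge1$ for $n<\omega$, optional stopping and (\ref{dual}) give
\begin{equation}\label{key}
\lambda A(1-EZ_\omega)=v(A,\gamma)-Ev(AZ_\omega,\gamma)=E\sum_{0\le n<\omega}\xi(AZ_n)\ge\nu(1-\varepsilon).
\end{equation}
A {\em descent} from $y$ consists in observing until the likelihood ratio falls below $y$. It has mean length $\nu$. By (\ref{key}), the mean change of $n+\lambda Z_n$ during a descent from $y$ is
$$
\nu-\lambda y(1-EZ_\omega)\le\nu(1-y/A').
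$$
This is at most $0$ if $y\ge A'$, and at most $\varepsilon\nu$ if $A<y<A'$.

Take any stopping time $\sigma$ in the definition of $v(1,s)$, and modify it in two ways. On $\{T_1\le\sigma\}$, stop at $T_1$. This does not raise the cost, because $v(z,s)=\lambda z$ for $z\le A$. On $\{\sigma<T_1,\ \lambda Z_\sigma<s\}$, continue until $T_1$. This continuation is a succession of descents. It raises the cost by at most $\varepsilon$ times the mean total length of the descents which start in $(A,A')$. These all occur between the first visit to $(A,A')$ and $T_1$, so their mean total length is at most $\pi\kappa$. The modified rule is admissible for $w(1,s)$, and the lemma follows.
\end{proof}

\section{THE ELIMINATION TEST}\label{s4}

Let thresholds $0<A_j<1\le B_j$ be given, with the corresponding multipliers and indices. The {\em elimination test} $\delta^*$ has two phases.
\begin{description}
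\item[Phase 1.] Apply the SPRT to every channel. Let $R$ be the set of channels which are not discarded.
\item[Phase 2.] While $R\notin\mathscr S$, choose a channel with the smallest current index among those lying in a circuit contained in $R$. Make one run in this channel, and remove it from $R$ if it is discarded. As soon as $R\in\mathscr S$, stop and accept $H_R$.
\end{description}
Ties may be broken arbitrarily. If $\mathscr S=\{S:|S|\le\ell\}$, every channel of $R$ is eligible in Phase 2. If the channels and their thresholds are identical, no index has to be computed: by Lemma \ref{l2}, one may choose the eligible channel with the smallest likelihood ratio.

Let $R_0$ be the set $R$ after Phase 1, and put
\begin{equation}\label{Delta}
p_j=P(j\in R_0),\qquad q_j=P(R_0\cup\{j\}\notin\mathscr S),\qquad\Delta=\sum_{j=1}^mq_j\pi_j\varepsilon_j\kappa_j .
\end{equation}

\begin{theorem}\label{t2}
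Under every $H_S$, $S\in\mathscr S$, the test $\delta^*$ stops with probability one, and
$$
P_S(j\in D)\le1/B_j\quad(j\notin S),\qquad P_S(j\notin D)\le A_j\quad(j\in S).
$$
Moreover,
\begin{equation}\label{value}
L(\delta^*)=\sum_{j=1}^mv_j(1,\gamma_j)+Eh(W_1,\dots,W_m)\le\inf_\delta L(\delta)+\Delta .
\end{equation}
\end{theorem}

\begin{proof}
Under $P_S$, almost surely $Z_n^j\to\infty$ for $j\in S$ and $Z_n^j\to0$ for $j\notin S$. So every SPRT and every run ends, and channels outside $S$ have finitely many runs. Suppose that Phase 2 does not end. Then $R$ is eventually constant, and some $j\in S$ has infinitely many runs, so that its index tends to infinity. A circuit in $R$ containing $j$ has a member outside $S$. The index of that member is eventually constant, which contradicts the choice of $j$. The error bounds follow from the maximal inequality for $Z^j_n$ and $1/Z_n^j$.

By (\ref{lag}) and (\ref{fair}),
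$$
L(\delta^*)=\sum_jv_j(1,\gamma_j)+E\sum_{j\notin D}W_j.
$$
We claim that $R$ always contains a set $D'\in\mathscr S$ attaining the minimum in $h(W_1,\dots,W_m)$. This is true after Phase 1, since $W_j=0$ outside $R_0$. Suppose that $j\in D'$ is discarded in Phase 2, and let $Q\subset R$ be a circuit containing $j$. The last run of $j$ started at index $W_j$. The other members of $Q$ then had indices at least as large, so $W_i\ge W_j$ for all $i\in Q$. There is an $i\in Q\setminus D'$ with $(D'\setminus\{j\})\cup\{i\}\in\mathscr S$: otherwise $D'\setminus\{j\}$ would span $Q\setminus\{j\}$, and hence $j$. This new set also attains the minimum, which proves the claim. Since all $W_j\ge0$, the final set $R=D$ attains the minimum too. This proves the equality in (\ref{value}).

For the inequality, write $V_j=V_j(1)$. By (\ref{V}), (\ref{W}) and Lemma \ref{l3},
\begin{equation}\label{comp}
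0\le E\min\{W_j,t\}-E\min\{V_j,t\}\le\pi_j\varepsilon_j\kappa_jI_{\{t>0\}}.
\end{equation}
Dividing the first inequality by $t$ and letting $t\downarrow0$, we get $P(V_j>0)\le P(W_j>0)\le p_j$. Take all these variables independent, and replace $V_j$ by $W_j$ in $Eh(V_1,\dots,V_m)$ successively for $j=1,\dots,m$. By (\ref{split}) and (\ref{comp}), the $j$th replacement adds at most $\pi_j\varepsilon_j\kappa_jP(\Gamma_j>0)$. The other arguments of $h$ are positive independently, with probabilities at most $p_i$. So $P(\Gamma_j>0)\le q_j$ by (\ref{zero}), and Theorem \ref{t1} completes the proof.
\end{proof}

\section{SOLUTION OF THE CONDITIONAL PROBLEMS}\label{s5}

\subsection{Optimality}

\begin{theorem}\label{t3}
Let $\delta$ be any procedure such that
\begin{equation}\label{constr}
\alpha_j(\delta)\le\alpha_j(\delta^*),\qquad\beta_j(\delta)\le\beta_j(\delta^*),\qquad j=1,\dots,m.
\end{equation}
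\begin{enumerate}
\item[(a)] For arbitrary densities and thresholds, $N(\delta)\ge N(\delta^*)-\Delta$.
\item[(b)] Suppose that, for each $j$, the values of $g_j/f_j$ are integer powers of some $r_j>1$. Let $A_j=r_j^{-a_j}$ and $B_j\ge r_j^{b_j}$, with integers $a_j\ge1$, $b_j\ge0$ such that
\begin{equation}\label{cond}
r_j^{\,a_j+b_j}(r_j-1)\ge1 .
\end{equation}
Then $N(\delta)\ge N(\delta^*)$, with strict inequality if one of the inequalities (\ref{constr}) is strict. The elimination test is optimal in Problems I and III.
\item[(c)] In the basic case with $\gamma_1=\dots=\gamma_m$, assertions (a) and (b) remain true if the bounds on the $\alpha_j(\delta)$ are replaced by the bound on their sum. Under the conditions of (b), the test is then optimal in Problem II as well.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{value}), every procedure satisfies
\begin{equation}\label{final}
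N(\delta)-N(\delta^*)\ge-\Delta+\sum_j\gamma_j\bigl(\alpha_j(\delta^*)-\alpha_j(\delta)\bigr)+\sum_j\lambda_j\bigl(\beta_j(\delta^*)-\beta_j(\delta)\bigr).
\end{equation}
This gives (a). Under the conditions of (b), for each channel (\ref{tails}) and (\ref{cond}) give
$$
\varepsilon\le P(\sup_nZ_n\ge r^{a+b+1})\le r^{-a-b-1}\le1-1/r .
$$
Hence $A'\le rA$. But $Z_n\ge rA$ for $n<T_1$, so $\pi=0$. Thus $\Delta=0$ in (\ref{final}). Optimality in Problem I follows because $\alpha_j$ and $\beta_j$ are sums of individual error probabilities. In the basic case the gross error probabilities are $\sum_j\alpha_j$ and $\beta_1,\dots,\beta_m$, so (c) also follows from (\ref{final}).
\end{proof}

\begin{remark}
The $\gamma_j$ are equal if the channels and thresholds are identical. For different lattice channels, fix the $a_j$ and take any sufficiently large $\gamma$. Lemma \ref{l1} provides thresholds $B_j$ with $\gamma_j=\gamma$ for which (b) applies.
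\end{remark}

\begin{remark}
In the basic case with $m\ge2$ and $\alpha,\beta\in(0,1)$, the thresholds $A_j=\beta$, $B_j=m/\alpha$ keep the gross error probabilities at most $\alpha,\beta,\dots,\beta$. Here $q_j\le\alpha$ and $\varepsilon_j\le\alpha\beta/m$. So, for arbitrary densities,
$$
\Delta\le\alpha^2\beta\,\max_jE\min\{n:Z_n^j\le1/2\}.
$$
For identical channels this bound does not depend on $m$.
\end{remark}

\subsection{Necessity of the Conditions}

A {\em symmetric Bernoulli} channel has observations in $\{0,1\}$ and $f(1)=g(0)=1/(r+1)$, where $r>1$. Under $P$, the sequence $\log_rZ_n$ is a simple random walk with mean step $-d$, where $d=(r-1)/(r+1)$. The gambler's ruin formulas give $\nu=1/d$ and $EZ_\omega=1/r$. For a run from $z=r^kA$ they give
\begin{equation}\label{ruin}
\frac{E\eta}{P(zZ_\eta\le A)}=\frac1d\Bigl(k-\frac{1-r^{-k}}{r-1}\Bigr).
\end{equation}

\begin{theorem}\label{t4}
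Consider the basic case with $m\ge2$ and all $B_j>1$. The elimination test is not optimal in Problem III, and hence not in Problem II, if either
\begin{enumerate}
\item[(i)] the support of $\log Z^1_1$ is the whole real line, or
\item[(ii)] channel 1 is symmetric Bernoulli, $A_1=r^{-a}$ and $B_1=r^b$ with integers $a,b$, and $r^{a+b}(r-1)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\delta^*$ is optimal in Problem III. Initial randomization makes the set of attainable vectors $(N,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m)$ convex. All the bounds in (\ref{constr}) are positive, and a large fixed sample satisfies them strictly. By the Kuhn--Tucker theorem, $\delta^*$ minimizes (\ref{lag}) for some multipliers $\gamma_j',\lambda_j'\ge0$. Thus its conditional expected cost cannot be lowered on any observable event of positive probability. Below, symbols without a channel number refer to channel 1.

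Let $z_0=A$ in case (i) and $z_0=rA$ in case (ii). We first show that
\begin{equation}\label{low}
\lambda'z_0(1-EZ_\omega)\ge\nu .
\end{equation}
For every large $n$, the following situation has positive probability: $R=\{1,2\}$, channel 1 is in a run started at some $y>n$, and its current likelihood ratio $z$ lies in $(A,z_0+1/n)$. Indeed, let channel 1 rise to $y$ and then fall to $z$, let channels $3,\dots,m$ be discarded in Phase 1, and let $W_2>G(y)$. The last event has positive probability because $W_2$ is unbounded, and it prevents channel 2 from being discarded earlier.

In this situation, accepting $H_{\{2\}}$ at once cannot be better than following $\delta^*$. Omitting non-negative costs of $\delta^*$, we obtain, for some such $y$ and $z$,
$$
\gamma_2'+\lambda'z\ge E\zeta+E[\gamma_2'+\lambda'zZ_\zeta;\ zZ_\zeta\le A],
$$
where $\zeta=\min\{i\ge1:zZ_i\notin(A,y]\}$. Let $n\to\infty$. Then $z\to z_0$ and, almost surely, $\zeta=\omega$ and $zZ_\zeta\le A$ for large $n$. Fatou's lemma gives (\ref{low}).

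{\em Case (i).} With positive probability, Phase 1 discards all the channels and leaves channel 1 at a value $z$ arbitrarily close to $A$. Further sampling of this channel cannot help. So $v'(z,\gamma')=\lambda'z$ for values of $z$ tending to $A$, where $v'$ is defined as $v$ with $\lambda'$ in place of $\lambda$. By continuity, $v'(A,\gamma')=\lambda'A$.

On the other hand, by (\ref{low}) the cost $\nu+\lambda'AEZ_\omega$ of a descent from $A$ is at most $\lambda'A$. Interrupt this descent and pay $\gamma'$ if the likelihood ratio becomes so large that the mean remaining length of the descent exceeds $\gamma'$. This happens with positive probability and strictly lowers the cost. Hence $v'(A,\gamma')<\lambda'A$, a contradiction.

{\em Case (ii).} Let $k=a+b$ and $x=\lambda'A$. If only channel 1 survives Phase 1, an additional run cannot help. By (\ref{ruin}),
\begin{equation}\label{dev1}
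\gamma'\le x+\frac1d\Bigl(k-\frac{1-r^{-k}}{r-1}\Bigr).
\end{equation}
If no channel survives, we could resume channel 1 until it reaches $A/r$ or $rB$, and accept $H_{\{1\}}$ in the second case. That case has probability $u=(r-1)/(r^{k+2}-1)$. This cannot help either, so
\begin{equation}\label{dev2}
x\le\frac{1-u(k+2)}d+(1-u)\frac xr+u\gamma'.
\end{equation}
Substituting (\ref{dev1}) into (\ref{dev2}) and multiplying by $d(r^{k+2}-1)$, we get
$$
xd(r-1)(r^{k+1}-1)\le r^{k+2}-2r+r^{-k}=(r-r^{-k})(r^{k+1}-1).
$$
But (\ref{low}) says that $xd(r-1)\ge1$. Hence $r-r^{-k}\ge1$, that is, $r^k(r-1)\ge1$, a contradiction.
\end{proof}

In particular, for $m\ge2$ symmetric Bernoulli channels in the basic case, with thresholds $r_j^{-a_j}<1<r_j^{b_j}$, condition (\ref{cond}) is necessary and sufficient for optimality in Problem III.

\section{EXAMPLES AND DISCUSSION}\label{s6}

In both examples we take the basic case with $m\ge2$ identical channels. Let $N^*(\alpha,\beta)$ be the infimum in Problem II when the bound is $\alpha$ under $H_\emptyset$ and $\beta$ under every other hypothesis.

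\subsection{Bernoulli observations}

Here we query $m$ bits, at most one of which equals $1$, and each answer is wrong with probability $1/(r+1)$. Fix an integer $a\ge1$ with $r^a(r-1)\ge1$. For $b=0,1,\dots$, let $\delta_b$ be the elimination test with $A=r^{-a}$ and $B=r^b$, ties being broken according to a random initial ordering of the channels. Put
$$
u_n=\frac{r^a-1}{r^{a+n}-1},\qquad F_n=1-(1-u_n)^m,
$$
so that $u_n=P(M\ge r^n)$. The test $\delta_b$ rejects a true $H_\emptyset$ with probability $F_b$. Since discarded channels end exactly at $A$, we have $\beta_j(\delta_b)=r^{-a}(1-F_b/m)$.

For $n\ge b$, the accepted channel ends above $r^n$ if and only if one of the channels with $M\ge r^n$, other than the last of them in the ordering, has $M\ge r^{n+1}$. The number of channels with $M\ge r^n$ is binomial, so this event has probability $F_n-(F_n-F_{n+1})/(1-u_{n+1}/u_n)$. Wald's identity for $\sum_j\log_rZ^j_{\tau_j}$ now gives
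$$
N(\delta_b)=\frac1d\Bigl(ma-(a+b)F_b-\sum_{n\ge b}\frac{u_nF_{n+1}-u_{n+1}F_n}{u_n-u_{n+1}}\Bigr).
$$

\begin{theorem}\label{t5}
Let $0<\alpha<1$ and
\begin{equation}\label{range}
r^{-a-1}\bigl(1+(r-1)\alpha\bigr)\le\beta\le r^{-a}(1-\alpha/m).
\end{equation}
Then the infimum $N^*(\alpha,\beta)$ is attained and equals
$$
\max_{b=0,1,\dots}\Bigl\{N(\delta_b)+\frac{a+b+1}{d}(F_b-\alpha)+\frac{r^{a+1}-r^{-b}}{d(r-1)}\Bigl(\frac{m-F_b}{r^{a}}-m\beta\Bigr)\Bigr\}.
$$
\end{theorem}

\begin{proof}
By (\ref{sprt}), the multipliers of $\delta_b$ satisfy (\ref{dev1}) and (\ref{dev2}) with equality. Therefore
$$
\gamma=\frac{a+b+1}d,\qquad\lambda=\frac{r^{a+1}-r^{-b}}{d(r-1)} .
$$
By (\ref{final}) with $\Delta=0$, each expression in braces is a lower bound for $N^*(\alpha,\beta)$. It suffices to find a procedure whose error probabilities are exactly $\alpha,\beta,\dots,\beta$ and which minimizes $L$ for the multipliers of some $\delta_b$.

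Define $\delta_b'$ by giving the channels a second chance. Whenever $\delta_b$ is about to accept $H_\emptyset$, resume the channels one after another in the random order, each until its likelihood ratio reaches $r^{-a-1}$ or $r^b$. Stop and accept the first channel which reaches $r^b$. Accept $H_\emptyset$ if none does.

For the multipliers of $\delta_b$, all four tests $\delta_b,\delta_{b+1},\delta_b',\delta_{b+1}'$ minimize $L$. Indeed, $\delta_{b+1}$ adds to Phase 1 one run of index $G(B)=0$ for each survivor. The channels discarded in these runs have $W=0$, so the proof of the equality in (\ref{value}) applies unchanged. In $\delta_b'$ and $\delta_{b+1}'$, a resumed channel is observed only at values in $[A,B]$. By (\ref{sprt}), resuming it replaces the cost $\lambda A$ by a cost with the same mean.

The test $\delta_b'$ rejects a true $H_\emptyset$ with probability $F_b'$, defined as $F_b$ with $a+1$ in place of $a$. When it accepts $H_\emptyset$, all the likelihood ratios equal $r^{-a-1}$. Hence
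$$
\beta_j(\delta_b')\le r^{-a-1}(1-F_b')+r^{-a}F_b'=r^{-a-1}\bigl(1+(r-1)F_b'\bigr).
$$
Extend $\delta_b$ and $\delta'_b$ to real $b\ge0$ by randomizing linearly between the neighboring integers. Use $\delta_b'$ with probability $s$ and $\delta_b$ with probability $1-s$. For each $s\in[0,1]$, the error probability under $H_\emptyset$ decreases strictly in $b$ from $1$ to $0$. So it equals $\alpha$ at a unique $b(s)$, which is continuous in $s$. At $b=b(s)$, the common value of the $\beta_j$ equals the right-hand side of (\ref{range}) for $s=0$, and is at most the left-hand side for $s=1$. For some $s$ it equals $\beta$.
\end{proof}

For example, if $m=10$, $r=3$ and $\alpha=\beta=0.05$, then $a=2$, the maximum is at $b=4$, and $N^*\approx55.68$. As $a$ varies, the intervals (\ref{range}) cover all small $\beta$ except gaps of relative width $O(\alpha)$ around the powers of $1/r$.

\subsection{Normal observations}

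Let the observations have variance $1$, and mean $\theta\ne0$ in the signal channel and $0$ in the others. One may also let the control include a level $x\in[-1,1]$, with mean response $\theta x$ in the signal channel, as in the regression example of \cite{Nov}. This does not change $N^*$, since an observation at level $x$ can be simulated from one at level $1$.

\begin{theorem}\label{t6}
There are constants $c_0,C>0$, depending only on $\theta$, with the following property. For all $m\ge2$ and $0<\alpha,\beta<c_0$, some elimination test has gross error probabilities exactly $\alpha,\beta,\dots,\beta$, and
$$
0<N(\delta^*)-N^*(\alpha,\beta)\le C\alpha^3\beta^2/m .
$$
\end{theorem}

\begin{proof}
Let $c_0=\min\{P(Z_1^1\ge2),P_{\{1\}}(Z^1_1\le1/2)\}\le1/2$, and take common thresholds $(A,B)\in[\beta,1/2]\times[2,m/\alpha]$. In Phase 2 choose the smallest likelihood ratio. Ties and exact hits of the thresholds have probability zero. So all the $\beta_j$ are equal, and the error probabilities are continuous in $(A,B)$.

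The probability $P(D\ne\emptyset)$ is at least $c_0$ for $B=2$ and at most $\alpha$ for $B=m/\alpha$. Likewise, $\beta_j\ge c_0$ for $A=1/2$ and $\beta_j\le\beta$ for $A=\beta$. The Poincar\'e--Miranda theorem gives thresholds with the required error probabilities. The excess is positive by Theorem \ref{t4}, and at most $\Delta$ by Theorem \ref{t3}.

It remains to bound $\Delta$. The normal distribution has increasing failure rate. Hence the conditional overshoot of $\log Z_n$ over either threshold is stochastically bounded by a distribution depending only on $\theta$. Changing the measure at the end of the SPRT, we get
$$
p_j\ge\frac{1-A}{CB},\qquad\beta\ge\frac{A(1-1/B)}C .
$$
Since $\alpha=1-(1-p_j)^m\le1/2$, we have $mp_j\le2\alpha$. Therefore $\varepsilon\le A/B\le C\alpha\beta/m$.

Next, $q_j\le\alpha$. Also $\varepsilon\le1/4$, so that $\kappa\le C$ and $A'<1$. The sum of the densities of $\log Z_n$, $n\ge1$, is bounded: the mean number of visits to a unit interval is bounded by transience, and the suprema of a normal density over consecutive unit intervals are summable. Thus $\pi\le C\log(A'/A)\le C\varepsilon$. By (\ref{Delta}), $\Delta\le Cm\alpha\varepsilon^2\le C\alpha^3\beta^2/m$.
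\end{proof}

\subsection{Concluding remarks}

\begin{remark}
In the basic case with all $B_j=1$, Phase 1 is empty and $H_\emptyset$ is never accepted. For identical lattice channels with $A=r^{-a}$ and $r^a(r-1)\ge1$, Theorem \ref{t3}(c) then solves a controlled problem of the modified Kiefer--Weiss type. Among all procedures which select one of $m$ channels with no larger error probabilities, the elimination test has the smallest average sample number when in fact no channel differs from the others.
\end{remark}

\begin{remark}
We have not determined the exact minimum in the gaps between the intervals (\ref{range}), nor for normal observations. We also make no claim about the average sample number under the signal hypotheses, for which the decomposition (\ref{lag}) is not available.
\end{remark}

\small
\begin{thebibliography}{99}
\bibitem{BS} D.\,B. Brown and J.\,E. Smith: Optimal sequential exploration: bandits, clairvoyants, and wildcats. Oper. Res. 61 (2013), 644--665.
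\bibitem{BW} D.\,L. Burkholder and R.\,A. Wijsman: Optimum properties and admissibility of sequential tests. Ann. Math. Statist. 34 (1963), 1--17.
\bibitem{Cas} D.\,A. Casta\~n\'on: Optimal search strategies in dynamic hypothesis testing. IEEE Trans. Systems Man Cybernet. 25 (1995), 1130--1138.
\bibitem{CCHS} S. Chawla, D. Christou, A. Harlev, and Z. Scully: Combinatorial selection with costly information. arXiv:2412.03860.
\bibitem{Che} H. Chernoff: Sequential design of experiments. Ann. Math. Statist. 30 (1959), 755--770.
\bibitem{CZ} K. Cohen and Q. Zhao: Active hypothesis testing for quickest anomaly detection. arXiv:1403.1023.
\bibitem{CZS} K. Cohen, Q. Zhao, and A. Swami: Optimal index policies for anomaly localization in resource-constrained cyber systems. arXiv:1405.4098.
\bibitem{DTW} I. Dumitriu, P. Tetali, and P. Winkler: On playing golf with two balls. SIAM J. Discrete Math. 16 (2003), 604--615.
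\bibitem{ERZ} P.\,A. Ernst, L.\,C.\,G. Rogers, and Q. Zhou: When is it best to follow the leader? Stochastic Process. Appl. 130 (2020), 3394--3407.
\bibitem{GJSS} A. Gupta, H. Jiang, Z. Scully, and S. Singla: The Markovian price of information. arXiv:1902.07856.
\bibitem{Kee} R. Keener: Second order efficiency in the sequential design of experiments. Ann. Statist. 12 (1984), 510--532.
\bibitem{LL} S.\,P. Lalley and G. Lorden: A control problem arising in the sequential design of experiments. Ann. Probab. 14 (1986), 136--172.
\bibitem{Lor} G. Lorden: Nearly-optimal sequential tests for finitely many parameter values. Ann. Statist. 5 (1977), 1--21.
\bibitem{Nov} A. Novikov: Optimal sequential multiple hypothesis testing in presence of control variables. Kybernetika 45 (2009), 507--528. arXiv:0812.2712.
\bibitem{Shi} A.\,N. Shiryaev: Optimal Stopping Rules. Springer, New York 1978.
\bibitem{WW} A. Wald and J. Wolfowitz: Optimum character of the sequential probability ratio test. Ann. Math. Statist. 19 (1948), 326--339.
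\bibitem{Web} R. Weber: On the Gittins index for multiarmed bandits. Ann. Appl. Probab. 2 (1992), 1024--1033.
\bibitem{Whi} P. Whittle: Multi-armed bandits and the Gittins index. J. Roy. Statist. Soc. Ser. B 42 (1980), 143--149.
\bibitem{XF} Y. Xing and G. Fellouris: Active sequential signal detection with asynchronous decisions. arXiv:2604.04755.
\bibitem{FTL} Yes, follow the leader! On optimal Gaussian scanning. Preprint, arXiv:2612.45534.
\bibitem{Zig} K.\,Sh. Zigangirov: On a problem of optimal scanning. Theory Probab. Appl. 11 (1966), 294--298.
\end{thebibliography}
\end{document}
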